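# Optimal channel reversal for correlated qudit ensembles and a de Finetti theorem at linear rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent noise acts on $n$ qudits of fixed dimension $d$, whose joint state is unknown and may be entangled, both internally and with a reference. We determine the optimal asymptotic rate $m/n$ at which the noiseless state of $m$ randomly chosen qudits can be recovered. The only assumption on the input is that its collective observables are asymptotically confined to a known convex body of full-rank states. The rate has a single-qudit formula, and it is the same as for identically prepared inputs. For partial reversal, to a target noise whose outputs all have full rank, no assumption on the input is needed and the error vanishes in diamond norm.

The proof rests on a new de Finetti theorem. If a trace-norm contraction has norm at most $\eta$ on every state $\rho^{\otimes m}$, then its composition with random sampling of $m$ out of $n$ qudits has diamond norm at most $(2/\delta)^{d^2-1}\eta^{1-m/n-\delta}$, for $0<\delta\le 1-m/n$. No factor grows with $n$, and the exponent $1-m/n$ is optimal. We also show that, for classical channels with positive entries, the less noisy order is exactly asymptotic degradability after shuffling.

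## 1. Introduction

A noisy quantum channel $C$ cannot in general be undone on a single system. On a large ensemble it often can, provided that one accepts a smaller ensemble in return. Bowles, Guţă and Adesso [1], extending their work on qubits [2], found the exchange rate. Let $C$ be invertible as a linear map, and let the unknown state lie near a full-rank, non-degenerate state $\rho$. Then $n$ noisy copies can be converted into $\Gamma^\star(\rho)n$ clean ones, and this rate is optimal. Their proof uses local asymptotic normality (LAN) [3] to pass to a Gaussian problem. Optimal rates have since been found for purity conversion of qubits [4], and for orbits of pure [5] and mixed [6] states under compact groups.

All these results concern independent and identically prepared (i.i.d.) systems. The state of an ensemble memory need not be of this kind: it may be squeezed, have a sharp total spin, or be entangled with another memory. The conclusions of [1] ask how well noise can be reversed on correlated systems. We answer this question for the recovery of a random sub-ensemble.

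Let $S_{n,m}$ be the *sampling channel*, which permutes $n$ systems uniformly at random, forgets the permutation, and keeps the first $m$. On a permutation-invariant state it returns the $m$-body marginal. We look for channels $R_n$, independent of the input $\omega$, such that

$$
\omega\ \overset{C^{\otimes n}}{\longmapsto}\ C^{\otimes n}(\omega)\ \overset{R_n}{\longmapsto}\ S_{n,m}(\omega) \tag{1}
$$

with vanishing trace-norm error, also in the presence of a reference. Thus noise on every system is to be exchanged for the loss of some of the systems. For $\omega=\rho^{\otimes n}$ this is the problem of [1].

The usual reductions to i.i.d. states do not settle (1), because $m$ is proportional to $n$. Finite de Finetti theorems [7, 8] approximate $S_{n,m}(\omega)$ by a mixture of i.i.d. states, with an unavoidable error of order $m/n$. The exponential de Finetti theorem [9] allows large $m$, but produces almost-i.i.d. states, which can be far from all i.i.d. states. The post-selection technique [10] needs control of the error on purified inputs, and multiplies that error by a factor of order $n^{d^2-1}$. LAN supplies neither the purified statement nor the required accuracy.

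We prove the following results, with $d$ fixed throughout.

- Two channels that nearly agree on all states $\rho^{\otimes m}$ nearly agree in diamond norm after sampling, as long as $m/n$ stays below one. The bound does not grow with $n$ and needs no purified inputs. Dually, $S_{n,m}$ is close to a measurement followed by the preparation of i.i.d. states, with signed weights bounded independently of $n$ (Theorem 2.4). The exponents in both statements are optimal (Proposition 2.5).

- If the collective observables of the input are confined to a convex body $K$ of full-rank states, the optimal rate in (1) is $\inf_{\rho\in K}\Gamma^\star(\rho)$. Correlations therefore cost nothing. Our formula also covers degenerate spectra and non-invertible channels (Theorem 4.1).

- The same theorem gives the optimal rate for converting the noise $C$ into another noise $D$. If all outputs of $D$ have full rank, the conversion works on every input, in diamond norm.

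- For classical channels with positive entries, conversion at rate one is possible exactly when $C$ is less noisy than $D$ (Corollary 5.1).

Several other works are close to ours. Exact signed de Finetti representations are known classically [11], and in the quantum case they arise from inverting the measure-and-prepare map [12]. What is new here is a bound on the weights that is uniform in $n$ at linear rate. Mazzola and Renner [13] study conversion rates for correlated sources. Their output has to pass a tomographic test, whereas in (1) it has to reproduce the correlations of the input. Gaussian limits of qubit noise on symmetric inputs with few excitations appear in [14, 15].

Section 2 proves the de Finetti theorem. Section 3 gives the uniform i.i.d. conversion theorem that we need, and section 4 combines the two. Section 5 treats examples and section 6 concludes. Two longer proofs are placed in the appendices.

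## 2. A de Finetti theorem at linear rate

We write $M_d$ for the complex $d\times d$ matrices, with $d\ge2$, and set $\nu=d^2-1$. The diamond norm $\|\Theta\|_\diamond$ is the supremum of $\|(\Theta\otimes\mathrm{id})(X)\|_1$ over $\|X\|_1\le1$ and all reference dimensions.

### 2.1. Purifications and coherent states

Let $\mathcal H=\mathbb C^d\otimes\mathbb C^d$, and let $\mathrm{Tr}_E$ trace out the second factor of each copy of $\mathcal H$. We recall the random purification channel of [16], in the form given in [17].

**Lemma 2.1.** *There is a channel $P_n$ from $M_d^{\otimes n}$ to the operators on $\mathrm{Sym}^n\mathcal H$ such that $\mathrm{Tr}_E\circ P_n=S_{n,n}$. For each state $\rho$, the output $P_n(\rho^{\otimes n})$ is a mixture of states $|\psi\rangle\langle\psi|^{\otimes n}$ in which $\psi$ purifies $\rho$.*

*Proof.* Put $|I\rangle=\sum_i|ii\rangle$ and

$$Q=\int\big[(\mathbf 1\otimes U)|I\rangle\langle I|(\mathbf 1\otimes U^*)\big]^{\otimes n}\,dU .$$

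Then $Q$ is supported on $\mathrm{Sym}^n\mathcal H$ and $\mathrm{Tr}_EQ=\mathbf 1$. By invariance of the Haar measure, $Q$ commutes with $U^{\otimes n}\otimes\mathbf 1$ for every unitary $U$. By Schur–Weyl duality it commutes with $X\otimes\mathbf 1$ for every permutation-invariant $X$. Hence $P_n(X)=Q^{1/2}(S_{n,n}(X)\otimes\mathbf 1)Q^{1/2}$ has both properties. $\square$

Let $d\phi$ be the uniform probability measure on the unit vectors of $\mathcal H$, and let $d_n=\binom{n+\nu}{\nu}$. Then $d_n\int|\phi\rangle\langle\phi|^{\otimes n}d\phi$ is the identity on $\mathrm{Sym}^n\mathcal H$. For unit vectors $\phi,\psi$ define

$$Z_{\phi\psi}=\mathrm{Tr}_E|\phi\rangle\langle\psi|,\qquad x=|\langle\psi,\phi\rangle|=|\mathrm{Tr}\,Z_{\phi\psi}| .$$

Note that $\|Z_{\phi\psi}\|_1\le1$. A bounded Borel matrix-valued kernel $G(\phi,\psi)$ defines a linear map on $M_d^{\otimes n}$ by

$$\widehat G(X)=d_n^2\iint\langle\phi^{\otimes n}|P_n(X)|\psi^{\otimes n}\rangle\,G(\phi,\psi)\,d\phi\,d\psi .$$

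If $G(\phi,\psi)=\Theta(Z_{\phi\psi}^{\otimes n})$ for a linear map $\Theta$, the resolution of the identity and Lemma 2.1 give

$$\widehat G=\Theta\circ S_{n,n}. \tag{2}$$

The next lemma is a form of Schur's test.

**Lemma 2.2.** *If $\|G(\phi,\psi)\|_1\le\kappa(x)$ for all $\phi,\psi$, then*

$$\|\widehat G\|_\diamond\le I_n(\kappa):=d_n\,\nu\int_0^1\kappa(\sqrt y)\,(1-y)^{\nu-1}dy. \tag{3}$$

*Proof.* Since $P_n$ is a channel, it is enough to bound the map that follows it. By convexity we may take its input to be $|\xi\rangle\langle\zeta|$, with $\xi,\zeta$ unit vectors in $\mathrm{Sym}^n\mathcal H\otimes\mathcal K$ and $\mathcal K$ a reference. Put $\xi_\phi=(\langle\phi^{\otimes n}|\otimes\mathbf 1)\xi$, so that $d_n\int\|\xi_\phi\|^2d\phi=1$, and define $\zeta_\psi$ likewise. The output has trace norm at most

$$d_n^2\iint\kappa(x)\|\xi_\phi\|\|\zeta_\psi\|\,d\phi\,d\psi\le d_n^2\iint\kappa(x)\frac{\|\xi_\phi\|^2+\|\zeta_\psi\|^2}{2}\,d\phi\,d\psi .$$

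When either vector is fixed, $y=x^2$ has density $\nu(1-y)^{\nu-1}$. The right side therefore equals $I_n(\kappa)$. $\square$

### 2.2. From i.i.d. inputs to arbitrary inputs

A bound on i.i.d. states controls the kernel only on the diagonal $\phi=\psi$. We extend it by analytic continuation. Related uses of Hadamard's theorem occur in classical recovery problems [18].

**Lemma 2.3.** *Let $q$ be a seminorm on $M_d^{\otimes m}$ with $q(X)\le\|X\|_1$ for all $X$, and $q(\rho^{\otimes m})\le\eta$ for all states $\rho$. If $x>0$ and $0<\theta<1$, then*

$$q(Z_{\phi\psi}^{\otimes m})\le\eta^{1-\theta}\,x^{\,m-m/\theta}. \tag{4}$$

*Proof.* The case $x=1$ is the hypothesis. Otherwise, change the phase of $\phi$ so that $\langle\psi,\phi\rangle=x=1/\cosh t$ with $t>0$. There are orthonormal vectors $e_0,e_1$ with

$$\phi=\frac{e^{t/2}e_0+e^{-t/2}e_1}{\sqrt{2\cosh t}},\qquad \psi=\frac{e^{-t/2}e_0+e^{t/2}e_1}{\sqrt{2\cosh t}} .$$

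For complex $z\neq0$ set

$$A(z)=\tfrac12\big(|e_0\rangle\langle e_0|+|e_1\rangle\langle e_1|+z|e_0\rangle\langle e_1|+z^{-1}|e_1\rangle\langle e_0|\big).$$

This operator has rank one and trace norm $\cosh(\log|z|)$. It is a pure state when $|z|=1$, and $A(e^t)=\cosh t\,|\phi\rangle\langle\psi|$.

The function $f(z)=(\mathrm{Tr}_EA(z))^{\otimes m}$ is holomorphic. We have $q(f(z))\le\eta$ on $|z|=1$, and $q(f(z))\le\cosh(t/\theta)^m$ on $|z|=e^{t/\theta}$. Apply Hadamard's three-circle theorem to $\ell\circ f$ for each linear functional $\ell$ with $|\ell|\le q$. This gives

$$(\cosh t)^m\,q(Z_{\phi\psi}^{\otimes m})\le\eta^{1-\theta}\cosh(t/\theta)^{\theta m}\le\eta^{1-\theta}(\cosh t)^{m/\theta}.$$

The last step holds because $t^{-2}\log\cosh t$ decreases on $(0,\infty)$. $\square$

At $\theta=m/n$ the bound (4) grows like $x^{-(n-m)}$ away from the diagonal. Discarding $n-m$ systems contributes the factor $x^{n-m}$, which cancels this growth exactly. This gives our first main result.

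**Theorem 2.4.** *Let $1\le m<n$, $\gamma=m/n$, $0<\delta\le1-\gamma$ and $0<\eta\le1$. Put*

$$B=(2/\delta)^{d^2-1}\,\eta^{\,1-\gamma-\delta}.$$

*(a) Let $\Delta$ be a linear map from $M_d^{\otimes m}$ to any matrix algebra. Suppose that $\|\Delta(X)\|_1\le\|X\|_1$ for all $X$, and $\|\Delta(\rho^{\otimes m})\|_1\le\eta$ for all states $\rho$. Then*

$$\|\Delta\circ S_{n,m}\|_\diamond\le B. \tag{5}$$

*(b) There are a finite POVM $(E_j)$ on $n$ qudits, states $\rho_j$, and real weights $|w_j|\le2B/\eta$, such that*

$$\Big\|S_{n,m}-\sum_jw_j\,\mathrm{Tr}(E_j\,\cdot\,)\,\rho_j^{\otimes m}\Big\|_\diamond\le2B. \tag{6}$$

*Proof.* Let

$$X_{\phi\psi}=S_{n,m}(Z_{\phi\psi}^{\otimes n})=\langle\psi,\phi\rangle^{n-m}Z_{\phi\psi}^{\otimes m},$$

and let $q$ be as in Lemma 2.3. That lemma with $\theta=\gamma$ gives $q(X_{\phi\psi})\le\eta^{1-\gamma}$. Trivially, $q(X_{\phi\psi})\le x^{(1-\gamma)n}$. A weighted geometric mean of the two bounds gives

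$$q(X_{\phi\psi})\le\kappa(x):=\eta^{1-\gamma-\delta}x^{\delta n}. \tag{7}$$

For this $\kappa$ the integral (3) is a beta integral:

$$I_n(\kappa)=\eta^{1-\gamma-\delta}\prod_{j=1}^{\nu}\frac{n+j}{\delta n/2+j}\le B .$$

For (a), take $q(X)=\|\Delta(X)\|_1$, and use (2) and Lemma 2.2.

For (b), take

$$q(X)=\inf\Big\{\eta\sum_j|c_j|+\Big\|X-\sum_jc_j\rho_j^{\otimes m}\Big\|_1\Big\},$$

where the infimum is over finite lists of states and complex coefficients. This seminorm satisfies the hypotheses of Lemma 2.3, so (7) holds. Both $X_{\phi\psi}$ and $\kappa(x)$ are continuous on the compact set of pairs $(\phi,\psi)$. A finite cover therefore gives one finite list $(\rho_j)$ and Borel simple functions $c_j(\phi,\psi)$ with

$$\eta\sum_j|c_j(\phi,\psi)|+\Big\|X_{\phi\psi}-\sum_jc_j(\phi,\psi)\rho_j^{\otimes m}\Big\|_1\le\kappa(x)+B/d_n .$$

Write $\widehat{c_j}(X)=\mathrm{Tr}(F_jX)$. Apply Lemma 2.2 to the diagonal kernel $\mathrm{diag}(c_j)$ and to the remainder. We obtain

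$$\big\|\mathrm{diag}\big(\mathrm{Tr}(F_j\,\cdot\,)\big)\big\|_\diamond\le w:=2B/\eta,\qquad \Big\|S_{n,m}-\sum_j\mathrm{Tr}(F_j\,\cdot\,)\rho_j^{\otimes m}\Big\|_\diamond\le2B .$$

Both bounds survive when each $F_j$ is replaced by its Hermitian part. Indeed, the operation $\Theta\mapsto(X\mapsto\Theta(X^*)^*)$ preserves the diamond norm and fixes $S_{n,m}$.

The first bound now says that the Hermitian map $(a_j)\mapsto\sum_ja_jF_j$ has completely bounded norm at most $w$. By Wittstock's decomposition theorem [19, Chapter 8], such a map is a difference of two completely positive maps whose sum has norm at most $w$. Thus $F_j=F_j^+-F_j^-$, with $F_j^\pm\ge0$ and $\sum_j(F_j^++F_j^-)\le w\mathbf 1$. Use the effects $F_j^\pm/w$ with weights $\pm w$, and complete the POVM by an effect of weight zero. $\square$

Part (a) applies in particular to half the difference of two channels. For small $\eta$, the choice $\delta=\nu/\log(1/\eta)$ gives

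$$B=\Big(\frac{2e}{\nu}\log\frac1\eta\Big)^{\nu}\eta^{1-\gamma}.$$

For fixed $d$ and $\gamma$, part (b) therefore reaches error $\varepsilon$ with weights $\varepsilon^{-\gamma/(1-\gamma)-o(1)}$ as $\varepsilon\to0$, however large $n$ is. Both exponents are optimal, and the prefactor in (5) must be exponential in $d^2$.

**Proposition 2.5.** *Fix $d$ and $0<\gamma<1$, and let $m=\lfloor\gamma n\rfloor$.*

*(a) Suppose that, for all large $n$, Theorem 2.4(a) holds with $B$ replaced by $A\eta^\theta$, where $A$ and $\theta>0$ are constants. Then $\theta\le1-\gamma$ and $A\ge\frac\gamma2\,e^{\theta\gamma^2\nu/16}$.*

*(b) Suppose that, for all large $n$, there is an approximation of the form (6) with error at most $\varepsilon\in(0,1/2)$ and weights $|w_j|\le w$. Then $w\ge\frac12(2\varepsilon)^{-\gamma/(1-\gamma)}$.*

The proof is in Appendix A.

## 3. Identically prepared ensembles

To apply Theorem 2.4 we need an i.i.d. protocol that works uniformly on compact sets, including states with degenerate spectrum.

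Let $C:M_d\to M_a$ and $D:M_d\to M_b$ be channels. Complete reversal is the case $D=\mathrm{id}$. A *formal converter* is a linear map $\Lambda:M_a\to M_b$ that preserves trace and Hermiticity and satisfies $\Lambda\circ C=D$. It need not be positive. For a state $\sigma$ and a possibly non-Hermitian matrix $Y$, define the variance

$$V_\sigma(Y)=\mathrm{Tr}(\sigma Y^*Y)-|\mathrm{Tr}(\sigma Y)|^2=\min_{c\in\mathbb C}\mathrm{Tr}\big[\sigma(Y-c)^*(Y-c)\big]. \tag{8}$$

When $D(\rho)>0$, put

$$\Gamma(\rho)=\sup\big\{g\ge0:\ \text{some formal converter satisfies } g\,V_{C(\rho)}(\Lambda^*Y)\le V_{D(\rho)}(Y)\text{ for all }Y\big\}. \tag{9}$$

Set $\Gamma(\rho)=0$ if there is no formal converter, and write $\Gamma_K=\inf_{\rho\in K}\Gamma(\rho)$.

If $D=\mathrm{id}$ and $C$ is invertible, then $\Lambda=C^{-1}$ and

$$\Gamma(\rho)=\min_{Y\notin\mathbb C\mathbf 1}\frac{V_\rho(C^*Y)}{V_{C(\rho)}(Y)}\le1. \tag{10}$$

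In the canonical basis of [1], the form $V_\rho$ has matrix $\mathbf V+\frac i2\Omega$. Thus (10) is the rate $\Gamma^\star(\rho)=(k^\star)^2$ found there.

We will use a simple stability property. If $\Lambda(\sigma)>0$, then $V_{\Lambda(\sigma)}$ is positive definite on $M_b/\mathbb C\mathbf 1$. So if

$$\Lambda(\sigma)>0,\qquad g\,V_\sigma(\Lambda^*Y)\le V_{\Lambda(\sigma)}(Y)\quad\text{for all }Y, \tag{11}$$

then the same holds, with any fixed smaller $g$, at all states sufficiently near $\sigma$. In particular, $\{\rho:D(\rho)>0,\ \Gamma(\rho)>g\}$ is open in the state space.

**Theorem 3.1.** *Consider a sequence of pairs $(n,m)$ with $n\to\infty$ and $m/n\to\gamma\in(0,\infty)$.*

*(a) Let $K$ be a compact set of states with $D(\rho)>0$ on $K$. If $\gamma\le\Gamma_K$, there are channels $R_n$ such that*

$$\sup_{\rho\in K}\big\|R_n(C(\rho)^{\otimes n})-D(\rho)^{\otimes m}\big\|_1\to0 .$$

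*(b) Let $\rho>0$ and $D(\rho)>0$. Suppose that channels $R_n$ satisfy $\|R_n(C(\rho_n)^{\otimes n})-D(\rho_n)^{\otimes m}\|_1\to0$ for every sequence $\rho_n=\rho+X/\sqrt n$ with $X$ traceless and Hermitian. Then $\gamma\le\Gamma(\rho)$.*

This is a uniform version of [1, Theorem 4.2]. The corresponding rate formula for group orbits is in [6]. Appendix B gives a direct proof.

## 4. Optimal channel reversal on correlated ensembles

Let $K$ be a *convex body* of states, meaning a compact convex set with non-empty interior among the Hermitian matrices of trace one. For Hermitian $Y$ write

$$h_K(Y)=\max_{\rho\in K}\mathrm{Tr}(\rho Y),\qquad \overline Y_n=\frac1n\sum_{i=1}^nY^{(i)} .$$

Let $\omega_n$ be a state of $n$ qudits and a reference, whose dimension may depend on $n$. We say that $(\omega_n)$ is *confined to $K$* if

$$\mathrm{Pr}_{\omega_n}\big[\overline Y_n>h_K(Y)+\varepsilon\big]\to0\qquad\text{for every Hermitian }Y\text{ and every }\varepsilon>0. \tag{12}$$

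This condition concerns only macroscopic observables. It requires no symmetry, no decay of correlations and no control of fluctuations at the scale $n^{-1/2}$. The state $\omega_n$ may be pure even if every state in $K$ has full rank. If $K$ is the whole state space, every sequence is confined.

A rate $\gamma\in(0,1]$ is *achievable on $K$* if, with $m=\lfloor\gamma n\rfloor$, there is a single sequence of channels $R_n$ such that

$$\Big\|\big((R_n\circ C^{\otimes n}-D^{\otimes m}\circ S_{n,m})\otimes\mathrm{id}\big)(\omega_n)\Big\|_1\to0 \tag{13}$$

for every sequence confined to $K$. When $K$ is the whole state space, (13) is convergence in diamond norm. We can now state our second main result.

**Theorem 4.1.** *Let $C$ and $D$ be channels on $M_d$, and let $K$ be a convex body with $D(\rho)>0$ for all $\rho\in K$. The supremum of the rates achievable on $K$, taken as zero if there are none, is*

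$$\min\{1,\Gamma_K\}.$$

*If $K$ is the whole state space, all output states of both $C$ and $D$ have full rank, and $\Gamma_K>0$, then this supremum is itself achievable.*

*Proof.* **Rates below the threshold.** Let $0<\gamma<\min\{1,\Gamma_K\}$. Choose $\beta\in(\gamma,1)$ with $\gamma/\beta<\Gamma_K$. The set

$$U=\{\rho:D(\rho)>0,\ \Gamma(\rho)>\gamma/\beta\}$$

is open and contains $K$. Every state outside $U$ is strictly separated from $K$ by a hyperplane. By compactness there are Hermitian $Y_1,\dots,Y_l$ and $\varepsilon>0$ such that

$$K'=\{\rho:\mathrm{Tr}(\rho Y_j)\le h_K(Y_j)+3\varepsilon\text{ for all }j\}\subset U .$$

Put $N=\lfloor\beta n\rfloor$. Theorem 3.1(a) gives channels $R'_n$ from $N$ systems to $m$ systems whose i.i.d. error vanishes uniformly on $K'$. Our protocol is

$$R_n=R'_n\circ S_{n,N}.$$

Sampling commutes with independent noise. Hence the error map in (13) is $\Delta_0\circ S_{n,N}$, where

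$$\Delta_0=R'_n\circ C^{\otimes N}-D^{\otimes m}\circ S_{N,m},\qquad\|\Delta_0\|_\diamond\le2 .$$

The map $\Delta_0$ is known to be small only on i.i.d. states from $K'$. For the analysis, we add a test on some of the discarded systems. Take $l$ further groups of $k=\lfloor\sqrt n\rfloor$ qudits. Let $\Pi$ project onto the event that, for each $j$, the mean of $Y_j$ in group $j$ is at most $h_K(Y_j)+2\varepsilon$. On $N'=N+lk$ qudits define the contraction

$$\Delta=\tfrac12\,\Delta_0\otimes\mathrm{Tr}(\Pi\,\cdot\,).$$

Then $\|\Delta(\rho^{\otimes N'})\|_1\to0$ uniformly over all states. On $K'$ this follows from the choice of $R'_n$. Outside $K'$, Chebyshev's inequality bounds the probability of passing the test by $\max_j\|Y_j\|^2/(k\varepsilon^2)$. Since $N'/n\to\beta<1$, Theorem 2.4(a) with $\delta=(1-\beta)/2$ gives

$$\|\Delta\circ S_{n,N'}\|_\diamond\to0 .$$

Now

$$\Delta_0\circ S_{n,N}=2\,\Delta\circ S_{n,N'}+\big(\Delta_0\otimes\mathrm{Tr}((\mathbf 1-\Pi)\,\cdot\,)\big)\circ S_{n,N'} .$$

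On $\omega_n$, with its reference, the last term has trace norm at most twice the probability that the test fails. The outcomes in group $j$ are distributed as a sample without replacement from the outcomes of measuring $Y_j$ on all $n$ qudits. Given the latter, the sample mean has expectation $\overline{(Y_j)}_n$ and variance at most $\|Y_j\|^2/k$. By (12) and a union bound, the failure probability tends to zero. This proves (13).

**Converse.** Every sequence $\rho_n^{\otimes n}$ with $\rho_n\in K$ is confined. By Theorem 3.1(b), an achievable rate satisfies $\gamma\le\Gamma(\rho)$ at every interior point of $K$.

For arbitrary $\rho\in K$, choose an interior point $\rho_0$. Then $\rho_t=(1-t)\rho+t\rho_0$ is interior for $0<t\le1$. We have $C(\rho_t)\ge(1-t)C(\rho)$, and $D(\rho_t)\le(1+ct)D(\rho)$ for some constant $c$. The second expression in (8) gives

$$\Gamma(\rho)\ge\frac{1-t}{1+ct}\,\Gamma(\rho_t)\ge\frac{1-t}{1+ct}\,\gamma .$$

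Letting $t\to0$ yields $\gamma\le\Gamma_K$.

**The threshold itself.** Assume the additional hypotheses and take $\gamma=\min\{1,\Gamma_K\}$. We can no longer discard a fixed fraction first, but the noise supplies the missing damping.

Theorem 3.1(a) gives channels $R'_n$ from $n$ to $m$ systems such that

$$\Theta=\tfrac12\big(R'_n\circ C^{\otimes n}-D^{\otimes m}\circ S_{n,m}\big)$$

has norm at most $\eta_n\to0$ on all i.i.d. states. With $R_n=R'_n\circ S_{n,n}$, the error map is $2\Theta\circ S_{n,n}$.

For small $p>0$ we can write $C=p\,\mathrm{Tr}(\cdot)\mathbf 1/a+(1-p)C'$, where $C'$ is positive and trace preserving. Such a map contracts the trace norm on all matrices, by the Russo–Dye theorem. The same holds for $D$. Consequently $\|C(Z_{\phi\psi})\|_1$, $\|D(Z_{\phi\psi})\|_1$ and $|\mathrm{Tr}\,Z_{\phi\psi}|$ are all at most $px+1-p\le e^{-p(1-x)}$. Together with Lemma 2.3, applied to $n$ systems with $\theta=1/2$, this gives

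$$\|\Theta(Z_{\phi\psi}^{\otimes n})\|_1\le\kappa_n(x):=\min\big\{e^{-pn(1-x)},\ \eta_n^{1/2}x^{-n}\big\}.$$

Substitute $y=1-t/n$ in (3), and use $1-\sqrt y\ge(1-y)/2$. Then

$$I_n(\kappa_n)\le\frac{\nu d_n}{n^\nu}\int_0^n\min\big\{e^{-pt/2},\ \eta_n^{1/2}(1-t/n)^{-n/2}\big\}\,t^{\nu-1}dt .$$

The prefactor is bounded, and the integral tends to zero by dominated convergence. Lemma 2.2 and (2) finish the proof. $\square$

Complete reversal does need some restriction on the input. Suppose that $D=\mathrm{id}$, and that $C$ is invertible with full-rank outputs. Then (10) tends to zero as $\rho$ approaches a pure state. No positive rate works for all inputs, even i.i.d. ones.

## 5. Examples

### 5.1. Phase flip and depolarizing noise

For a qubit with Bloch vector $\mathbf r$, the variance has the following matrix in the Pauli basis:

$$W(\mathbf r)_{jk}=\delta_{jk}-r_jr_k+i\sum_l\epsilon_{jkl}r_l,\qquad (W(\mathbf r)^{-1})_{jk}=\frac{\delta_{jk}-i\sum_l\epsilon_{jkl}r_l}{1-|\mathbf r|^2}.$$

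Its eigenvalues are $1-|\mathbf r|^2$ and $1\pm|\mathbf r|$.

The phase flip channel acts on Bloch vectors by $L=\mathrm{diag}(\lambda,\lambda,1)$, where we take $0<\lambda<1$. Direct calculation gives

$$L^{-1}W(L\mathbf r)L^{-1}-W(\mathbf r)=(\lambda^{-2}-1)\begin{pmatrix}1&ir_z&0\\-ir_z&1&0\\0&0&0\end{pmatrix}.$$

Multiplying by $W(\mathbf r)^{-1}$ and taking the largest eigenvalue, we find for complete reversal

$$\frac1{\Gamma(\rho)}=1+(\lambda^{-2}-1)\frac{1-r_z^2}{1-|\mathbf r|^2}.$$

Let $K$ be the Bloch ball of radius $r\in(0,1)$. Every sequence of states with total spin at most $rn/2$ is confined to $K$. However entangled such a register is, phase flips on it can be reversed in the sense of (1) at every rate below

$$\Gamma_K=\frac{\lambda^2(1-r^2)}{1-\lambda^2r^2}.$$

Next let $C$ and $D$ be depolarizing channels, which shrink the Bloch vector by $\lambda$ and $\mu$ respectively, with $0<\lambda<\mu<1$. The matrices $W(\lambda\mathbf r)$ and $W(\mu\mathbf r)$ commute, and comparing their eigenvalues gives

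$$\Gamma(\rho)=\frac{\lambda^2(1-\mu|\mathbf r|)}{\mu^2(1-\lambda|\mathbf r|)}.$$

The optimal diamond-norm rate is therefore $\lambda^2(1-\mu)/[\mu^2(1-\lambda)]$, and it is attained. This is the rate found in [4] for i.i.d. qubits of unknown direction. Theorem 4.1 achieves it on every input at once.

### 5.2. The less noisy order

A classical channel $C$ is *less noisy* than $D$ if, for every auxiliary variable correlated with the input, the output of $C$ has at least as much mutual information with that variable as the output of $D$ [20]. In general this is weaker than $D$ being a post-processing of $C$. The distinction disappears for noisy permutation channels [21], in which the outputs are shuffled.

**Corollary 5.1.** *Let $C$ and $D$ be classical channels on finite alphabets, with a common input and strictly positive transition probabilities. Then $C$ is less noisy than $D$ if and only if there are stochastic maps $R_n$ such that*

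$$\max_{u}\big\|R_n\circ C^{\otimes n}(u)-S_{n,n}\circ D^{\otimes n}(u)\big\|_1\to0,$$

*where $u$ ranges over the input strings of length $n$.*

*Proof.* Regard $C$ and $D$ as quantum channels that measure their input and have diagonal output. Dephasing the input and output of $R_n$ does not increase the error. By Theorem 4.1, the maps in the statement therefore exist exactly when $\Gamma(\rho)\ge1$ for all $\rho$.

Dephasing does not increase variances in a diagonal state, so in (9) we may take $\Lambda$ to be classical. The norm dual to the standard deviation under a distribution $p$ is given by $\|h\|_p^2=\sum_yh_y^2/p_y$, on vectors of sum zero. The inequality in (9) becomes $g\|\Lambda h\|_{D(\rho)}^2\le\|h\|_{C(\rho)}^2$. Among zero-sum vectors, $\Lambda$ is prescribed on the range of $C$, and it may be set to zero on the orthogonal complement of that range.

Hence $\Gamma(\rho)\ge1$ exactly when $\|Dh\|_{D(\rho)}\le\|Ch\|_{C(\rho)}$ for all zero-sum $h$. Required for all $\rho$, this says that $\chi^2(Dp\|Dp')\le\chi^2(Cp\|Cp')$ for all input distributions $p,p'$. By [22, Theorem 1], that condition is equivalent to $C$ being less noisy than $D$. $\square$

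## 6. Conclusions

The reversal rate found in [1] for identical copies also governs correlated ensembles, provided that their macroscopic state is confined to a convex body of full-rank states. At this rate, independent noise can be exchanged for the loss of randomly chosen systems. The surviving systems keep the correlations they would have had without the noise, including those with a reference.

The reason is Theorem 2.4, which is not specific to reversal. In fixed dimension, an approximate identity between channels that holds uniformly on i.i.d. inputs extends to all inputs, once the ensemble is shuffled and a fixed positive fraction of it is discarded. The i.i.d. error may tend to zero arbitrarily slowly.

We have not determined the smallest error above the threshold, nor the rate in general when $D(\rho)$ is singular somewhere on $K$.

## Appendix A. Proof of Proposition 2.5

Let $n\to\infty$ through multiples of $2d$.

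**The exponents.** Choose a Hermitian $Y$ with spectrum $\{-1,1\}$. Put $\chi(u)=\max\{1-|u|,0\}$, and for $s>0$ define the scalar contraction

$$\Delta(X)=\mathrm{Tr}\big[X\,\chi(m^{1/4}\overline Y_m)\,e^{is\sqrt m\,\overline Y_m}\big].$$

Let $z=\mathrm{Tr}(\rho Y)$. In the state $\rho^{\otimes m}$, replacing $\overline Y_m$ by $z$ inside $\chi$ changes the value by at most $m^{-1/4}$. The expectation of the exponential has modulus $[1-(1-z^2)\sin^2(s/\sqrt m)]^{m/2}$. Therefore

$$\sup_\rho|\Delta(\rho^{\otimes m})|\to\eta:=e^{-s^2/2}.$$

Let $\omega_n$ be a product of $n/2$ eigenvectors of $Y$ of each sign. After sampling, $\sqrt m\,\overline Y_m$ converges in law to $N(0,1-\gamma)$, by the hypergeometric central limit theorem. Hence $\Delta(S_{n,m}(\omega_n))\to\eta^{1-\gamma}$.

In (a) we obtain $\eta^{1-\gamma}\le A\eta^\theta$ for all $\eta\in(0,1)$, so $\theta\le1-\gamma$. In (b) we obtain $\eta^{1-\gamma}\le w\eta+\varepsilon$, and the choice $\eta^{1-\gamma}=2\varepsilon$ gives the claim.

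**The prefactor.** Choose traceless Hermitian $Y_1,\dots,Y_\nu$ with $\mathrm{Tr}(Y_jY_k)=d\,\delta_{jk}$. Then $\sum_jY_j^2=\nu\mathbf 1$. Put $F_j=m^{-1/2}\sum_{i\le m}Y_j^{(i)}$ and $L=\sum_jF_j^2$. The operator $L$ is a multiple of the Casimir operator, so it commutes with each $F_j$. Let $\Delta(X)$ be the trace of $X$ against the spectral projection $\{L\le(1-\gamma/2)\nu\}$.

Take any sequence of states $\rho_m$, and consider the vector with entries $\sqrt m\,\mathrm{Tr}(\rho_mY_j)$. Along a subsequence, either one entry diverges or the vector converges to some $\mu\in\mathbb R^\nu$.

In the first case $\Delta(\rho_m^{\otimes m})\to0$ by Chebyshev's inequality, since the event forces $|F_j|\le\sqrt\nu$.

In the second case $\rho_m\to\mathbf 1/d$, a state in which all commutators have mean zero. By the quantum central limit theorem for moments, $L$ converges in law to $|\mu+G|^2$, where $G$ is a standard Gaussian vector. The probability of a centred ball is largest at $\mu=0$. The chi-square lower tail bound now gives

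$$\limsup_m\ \sup_\rho\Delta(\rho^{\otimes m})\le\mathrm{Pr}\big[\chi^2_\nu\le(1-\gamma/2)\nu\big]\le e^{-\gamma^2\nu/16}.$$

Finally take an $SU(d)$-invariant vector of $n$ qudits. It is annihilated by each $\sum_{i\le n}Y_j^{(i)}$. The expectation of $\sum_jY_j^{(i)}Y_j^{(i')}$, averaged over $i\ne i'$, is therefore $-\nu/(n-1)$. After sampling, $L$ has mean $\nu(n-m)/(n-1)\to(1-\gamma)\nu$. By Markov's inequality, the value of $\Delta$ on the sample is asymptotically at least $\gamma/2$. Hence $\gamma/2\le Ae^{-\theta\gamma^2\nu/16}$. $\square$

## Appendix B. Proof of Theorem 3.1

We use twice the Cauchy–Schwarz bound

$$\|X\|_1^2\le\mathrm{Tr}(X^*\tau^{-1}X), \tag{14}$$

valid for every matrix $X$ and every state $\tau>0$.

### B.1. Construction of the channel

Random purification reduces the task to pure states, as it does for tomography in [23]. The pure states are then converted through their Gaussian limit, as in [1, 5].

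Fix $0<\varepsilon<1/2$ and put $g=(1-\varepsilon)\gamma<\Gamma_K$. By stability and compactness, there is a finite list of formal converters such that every state in some neighbourhood of $C(K)$ satisfies (11) for one of them. The constants in the $O(\cdot)$ terms below may depend on $\varepsilon$, but they are uniform over $\rho\in K$.

Write $\sigma=C(\rho)$ and $\tau=D(\rho)$. We identify purifications with matrices, with inner product $\langle u,v\rangle=\mathrm{Tr}(u^*v)$. The marginal of $\psi$ is then $\psi\psi^*$.

**Step 1: localization.** Apply Lemma 2.1 in dimension $a$. It is enough to bound the error uniformly on inputs $\psi^{\otimes n}$ with $\psi\psi^*=\sigma$.

Measure $k=\lceil\varepsilon n\rceil$ copies with the coherent-state POVM, and call the outcome $\hat\psi$. After changing the phase of $\psi$, write

$$\psi=\sqrt{1-\|u\|^2}\,\hat\psi+u,\qquad u\perp\hat\psi .$$

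A beta integral gives $\mathbb E\|u\|^2=(a^2-1)/(k+a^2)$. Outside an event of probability at most $a^2\sqrt\varepsilon$, we therefore have

$$\|u\|^2\le\varepsilon^{-3/2}/n. \tag{15}$$

Put $\hat\sigma=\hat\psi\hat\psi^*$. Choose the first $\Lambda$ in the list that satisfies (11) at $\hat\sigma$. If there is none, output a fixed state. For large $n$, a suitable $\Lambda$ exists whenever (15) holds. From now on we assume (15).

**Step 2: a contraction.** Let $\hat\tau=\Lambda(\hat\sigma)>0$ and $\hat\phi=\hat\tau^{1/2}$. Every vector in $\hat\phi^\perp$ is uniquely of the form $Y\hat\phi$ with $\mathrm{Tr}(\hat\tau Y)=0$. Define

$$T:\hat\phi^\perp\to\hat\psi^\perp,\qquad T(Y\hat\phi)=\Lambda^*(Y)\hat\psi .$$

The image is orthogonal to $\hat\psi$ because $\mathrm{Tr}(\hat\sigma\Lambda^*Y)=\mathrm{Tr}(\hat\tau Y)=0$. Condition (11) says precisely that $\sqrt g\,T$ is a contraction.

Set $v=T^*u$ and $H=v\hat\phi^*+\hat\phi v^*$. For Hermitian $Y$ with $\mathrm{Tr}(\hat\tau Y)=0$,

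$$\mathrm{Tr}(YH)=2\,\mathrm{Re}\langle Y\hat\phi,v\rangle=2\,\mathrm{Re}\langle\Lambda^*(Y)\hat\psi,u\rangle=\mathrm{Tr}\big[Y\Lambda(u\hat\psi^*+\hat\psi u^*)\big].$$

Both $H$ and $\Lambda(u\hat\psi^*+\hat\psi u^*)$ are traceless, so they are equal. Expanding $\sigma=\psi\psi^*$ now gives

$$\tau=\Lambda(\sigma)=\hat\tau+H+O(1/n). \tag{16}$$

**Step 3: implementation.** Let $N=n-k$. There is an isometry from the $N$-fold symmetric power into the bosonic Fock space over $\hat\psi^\perp$, given by

$$(\alpha\hat\psi+u)^{\otimes N}\mapsto\bigoplus_{j=0}^N\binom Nj^{1/2}\alpha^{N-j}u^{\otimes j}.$$

The overlap of the image of $\psi^{\otimes N}$ with the coherent vector $|\sqrt N u\rangle$ is the Hellinger affinity of the laws $\mathrm{Bin}(N,\|u\|^2)$ and $\mathrm{Poisson}(N\|u\|^2)$. It tends to one, uniformly under (15).

Let $A=\sqrt g\,T^*$. Second-quantize the isometry $w\mapsto Aw\oplus(\mathbf 1-A^*A)^{1/2}w$, and discard the second Fock factor. This channel sends $|\sqrt Nu\rangle$ to $|\sqrt{gN}\,v\rangle$.

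Finally, invert the analogous embedding of $m$ copies around $\hat\phi$, preparing a fixed state on the complement of its range. Up to a uniformly vanishing error, the result is $\phi^{\otimes m}$, where

$$\phi=\sqrt{1-s^2\|v\|^2}\,\hat\phi+sv,\qquad s=\sqrt{gN/m}\to1-\varepsilon .$$

Discarding the purifying systems leaves $m$ copies of $\tau'=\phi\phi^*=\hat\tau+sH+O(1/n)$.

**Step 4: the error.** We have $\|H\|_2\le2\|v\|\le2g^{-1/2}\|u\|$. Equations (15) and (16) give

$$m\|\tau'-\tau\|_2^2\le\frac{4\sqrt\varepsilon}{1-\varepsilon}+o(1).$$

Choose $c_0>0$ with $D(\rho)\ge c_0\mathbf 1$ on $K$. This constant does not depend on $\varepsilon$. By (14),

$$\|\tau'^{\otimes m}-\tau^{\otimes m}\|_1^2\le\big(1+\mathrm{Tr}[(\tau'-\tau)^2\tau^{-1}]\big)^m-1\le e^{m\|\tau'-\tau\|_2^2/c_0}-1 .$$

The limit superior of the total error, uniformly on $K$, is thus at most

$$2a^2\sqrt\varepsilon+\big(e^{8\sqrt\varepsilon/c_0}-1\big)^{1/2}.$$

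Letting $\varepsilon\to0$ sufficiently slowly with $n$ proves (a).

### B.2. Optimality

We extract a formal converter from the channels $R_n$. Put $\sigma=C(\rho)$ and $\tau=D(\rho)$.

Since $\rho>0$, all outputs of $C$ are supported on the support of $\sigma$. A formal converter defined there extends to $M_a$ through $Y\mapsto\Lambda^*(Y)\oplus\mathrm{Tr}(\tau Y)\mathbf 1$, with the same variances. We may therefore assume $\sigma>0$.

Let $(Y_j)$ be a Hermitian basis of $\{Y:\mathrm{Tr}(\tau Y)=0\}$. Fix $0<s<1$ and set

$$F_j=m^{-1/2}\sum_{i=1}^mY_j^{(i)},\qquad G_j=\frac{\sin(sF_j)}s,\qquad W_j=R_n^*(G_j).$$

There is a unique Hermitian $A_j\in M_a$, depending on $n$ and $s$, such that $\mathrm{Tr}(\sigma A_j)=0$ and

$$\mathrm{Tr}(A_jH)=\frac d{dt}\Big|_{t=0}\mathrm{Tr}\big[W_j(\sigma+tH/\sqrt n)^{\otimes n}\big]\qquad\text{for all traceless }H. \tag{17}$$

**Variances.** For complex $c_j$, write $Y=\sum_jc_jY_j$, and define $F,G,W,A$ in the same way. Taking $H=\sigma A^*$ in (17) gives

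$$V_\sigma(A)=\mathrm{Tr}\Big[W\sigma^{\otimes n}\,n^{-1/2}\sum_i(A^*)^{(i)}\Big]\le\big[\mathrm{Tr}(\sigma^{\otimes n}W^*W)\big]^{1/2}V_\sigma(A)^{1/2}.$$

The Kadison–Schwarz inequality and the hypothesis at $X=0$ then yield

$$V_\sigma(A)\le\mathrm{Tr}\big[R_n(\sigma^{\otimes n})G^*G\big]=\mathrm{Tr}(\tau^{\otimes m}G^*G)+o(1).$$

The sixth moments of the $F_j$ are bounded in $m$, and $|s^{-1}\sin(sx)-x|\le s^2|x|^3/6$. Also $\mathrm{Tr}(\tau^{\otimes m}F^*F)=V_\tau(Y)$. Hence

$$\limsup_nV_\sigma(A)\le V_\tau(Y)+O(s^2). \tag{18}$$

**Means.** Let $X$ be traceless and Hermitian, and put $H=C(X)$. By (14), the polynomials $f_n(t)=\mathrm{Tr}[W_j(\sigma+tH/\sqrt n)^{\otimes n}]$ satisfy

$$|f_n(t)|\le s^{-1}\exp\big(\tfrac12|t|^2\,\mathrm{Tr}(H\sigma^{-1}H)\big),\qquad t\in\mathbb C .$$

For real $t$, the hypothesis allows us to evaluate $G_j$ in the target state instead. Expanding its characteristic function gives

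$$f_n(t)\to s^{-1}e^{-s^2V_\tau(Y_j)/2}\sin\big(st\sqrt\gamma\,\mathrm{Tr}[Y_jD(X)]\big).$$

By Vitali's theorem the derivatives at zero converge as well, so

$$\mathrm{Tr}[A_jC(X)]\to\sqrt\gamma\,e^{-s^2V_\tau(Y_j)/2}\,\mathrm{Tr}[Y_jD(X)]. \tag{19}$$

Since $\sigma>0$, inequality (18) bounds the matrices $A_j$. Pass to subsequential limits, first as $n\to\infty$ and then as $s\to0$. Using these limits, define

$$\Lambda^*(\mathbf 1)=\mathbf 1,\qquad\Lambda^*(Y_j)=A_j/\sqrt\gamma .$$

Then $\Lambda$ preserves trace and Hermiticity. By (19), $\Lambda\circ C=D$ on traceless matrices. The same identity holds at $\rho$, because $\mathrm{Tr}(\sigma A_j)=0=\mathrm{Tr}(\tau Y_j)$. So $\Lambda$ is a formal converter, and (18) becomes $\gamma V_\sigma(\Lambda^*Y)\le V_\tau(Y)$. Therefore $\gamma\le\Gamma(\rho)$. $\square$
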